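# A Short Proof of Finite Convergence for the Distributionally Robust Integer L-shaped Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the theorem of Bansal, Huang, and Mehrotra that the distributionally robust integer (DRI) L-shaped algorithm solves two-stage distributionally robust mixed binary programs (TSDR-MBPs) in finitely many iterations. The setting is theirs: a binary first stage, a mixed binary second stage with relatively complete recourse and finite optimal values, finitely many scenarios, and any ambiguity set with a finite separation oracle. The algorithm computes optimal vertices of the subproblem relaxations, adds specialized lift-and-project cuts, and returns the best solution found. The original proof appeals to the convergence theory of lift-and-project cuts. We prove what is needed of that theory from Farkas' lemma and one observation: the earliest cut that a point violates comes from a variable that is fractional at that point. A count then replaces the original case analysis, and shows that the number of iterations is at most the number of first-stage solutions plus the number of parametric cuts.

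## 1. Introduction

Decomposition algorithms for two-stage programs pass information from the scenario subproblems to a master problem through linear programming duality. When the subproblems have binary variables, their relaxations must be tightened before this information becomes exact. The DRI L-shaped algorithm of Bansal, Huang, and Mehrotra [3] tightens them gradually. It adds at most one cut per scenario in each iteration, and may then move to another first-stage solution. A convergence proof therefore has to control cuts that are generated at different first-stage solutions and then built upon one another.

In this paper, we revisit the convergence of this algorithm for the TSDR-MBP

$$F^*:=\min_{x\in X}F(x),\qquad F(x):=c^Tx+\mathcal Q(x),\qquad \mathcal Q(x):=\max_{p\in\mathfrak P}\sum_{\omega\in\Omega}p_\omega\mathcal Q_\omega(x). \tag{1}$$

Here $X:=\{x\in\{0,1\}^m: Ax\ge b\}$, the *ambiguity set* $\mathfrak P$ is a set of probability distributions on the scenario set $\Omega$, and

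$$\mathcal Q_\omega(x):=\min_{y\in\mathcal K_\omega(x)}g_\omega^Ty,\qquad \mathcal K_\omega(x):=\{y\in\{0,1\}^{q_1}\times\mathbb R^{q-q_1}: W_\omega y\ge r_\omega-T_\omega x\}. \tag{2}$$

The hypotheses, taken from [3], are as follows.

1. $X\neq\emptyset$.
2. $\mathcal K_\omega(x)\ne\emptyset$ for every $x\in X$ and $\omega\in\Omega$.
3. $\Omega$ is finite.
4. A finite procedure, the *distribution separation oracle*, takes one value for each scenario and returns a $p\in\mathfrak P$ that maximizes their expectation.

We also state two conventions on which the algorithm of [3] relies. First, the rows in (2) include $y\ge0$ and $y_i\le1$ for $i\le q_1$. A free variable can be written as the difference of two nonnegative ones. Second, the linear relaxation of (2) has a finite optimal value for each $x\in X$ and $\omega\in\Omega$. Given Assumption 2, this says only that $\mathcal Q_\omega(x)>-\infty$, since recession directions vanish in the binary coordinates.

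### 1.1 Contributions of this paper

We prove the main theorem of [3], Theorem 2 there, under these hypotheses and conventions. As in [3], the subproblems are solved to optimal vertices and the cuts come from the specialized lift-and-project procedure. The output is the best solution found (see Remark 2).

The proof in [3] distinguishes cases according to whether consecutive first-stage solutions agree. It passes to a face of the convex hull of the extensive formulation, and then appeals to the proof of the convergence theorem of Balas, Ceria, and Cornuéjols [2, Theorem 3.1]. That appeal carries the main difficulty: for $|X|=|\Omega|=1$, the DRI L-shaped algorithm is the algorithm of [2]. We include this part in full and use only elementary linear programming. The simplifications are the following.

- *One observation replaces the convex hull arguments.* Lemma 1 has a two-sentence proof. It yields both the validity of the cuts and, with Farkas' lemma, the fact that each cut removes the current vertex. We need no sequential convexification, extensive formulation, or simplex tableau.
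- *One count replaces the case analysis.* Each iteration either adds a parametric cut or evaluates $F$ exactly at a point that is never visited again. Hence there are at most $|X|+N$ iterations, where $N$ is the number of parametric cuts.
- *The cut-generating program may return any optimal solution.* We count its optimal faces, so the usual requirement of a basic solution is unnecessary.

The count also completes a step in [3], where the first-stage solution is said to change only finitely often because $X$ is finite. That requires a further argument, since the master problem can return to a point whose subproblems were left fractional.

### 1.2 Literature review of lift-and-project algorithms

Balas [1] developed disjunctive cuts and their duality with convex combinations. The application of Farkas' lemma in Section 2.1 is a special case of that duality. Jeroslow [10] proved finiteness of a cutting-plane game for facial disjunctive programs, in which an opponent chooses the vertex to be cut off. We adopt his viewpoint.

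Balas, Ceria, and Cornuéjols [2] gave the specialized rule for mixed binary programs, and Conforti et al. [7, Section 5.4.2] give a textbook account. Their proof first establishes separation, by comparing nested relaxations and their convex hulls on a face. It then counts extreme-point cuts one index at a time. This is the closest earlier work. Our Theorem 1 is their result in Jeroslow's form, with arbitrary optimal multipliers allowed, and we keep their plan of separating first and counting by index. What we change is the way the two steps are proved. Fang et al. [8] have recently used sequential convexification within Benders' method for the master variables.

### 1.3 Literature review of decomposition algorithms

The principle that an exactly evaluated first-stage solution cannot recur before termination is classical; see Benders [5] and Laporte and Louveaux [11]. Carøe and Tind [6] use lift-and-project cuts for two-stage programs. Sen and Higle [15] and Gade et al. [9] obtain finite algorithms that tighten the subproblems gradually, with disjunctive cuts and Gomory cuts, respectively.

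In the distributionally robust setting, Bansal and Mehrotra [4] extend [3] to disjunctive programs. Luo and Mehrotra [13, Theorem 2.1] use the no-recurrence principle for conic programs, under the hypothesis that all subproblems are eventually solved to optimality. Luo et al. [12] treat convex programs and solve the subproblems to optimality in every iteration. For the algorithm of [3], eventual exactness has to be proved, and Theorem 1 supplies it.

### 1.4 Organization of this paper

In Section 2, we describe the specialized lift-and-project cuts and prove that only finitely many can be generated. In Section 3, we state the DRI L-shaped algorithm and prove its finite convergence. We give concluding remarks in Section 4.

## 2. Specialized lift-and-project cuts for mixed binary programs

Consider a finite *initial system* of linear inequalities in a real vector $z$, which includes the bounds $0\le z_i\le1$ for $i=1,\dots,n$. We call $z_i$, $i\le n$, *fractional* if $0<z_i<1$. Cuts are added in rounds, and each cut carries an *index* in $\{1,\dots,n\}$. The *current polyhedron* is defined by the initial system and all cuts added so far.

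A *round* starts from any vertex $\bar z$ of the current polyhedron that has a fractional coordinate. Let $j\le n$ be the largest index for which $\bar z_j$ is fractional. Let $Dz\ge d$ consist of the initial system and the cuts of index less than $j$. Take any optimal solution of the cut-generating linear program

$$\begin{aligned}\min\quad&\alpha^T\bar z-\beta\\ \text{s.t.}\quad&\alpha=D^Tu-u_0e_j=D^Tv+v_0e_j,\\ &\beta=d^Tu=d^Tv+v_0,\\ &\mathbf 1^Tu+u_0+\mathbf 1^Tv+v_0=1,\qquad u,u_0,v,v_0\ge0,\end{aligned}\tag{3}$$

where $e_j$ is the $j$th unit vector, and add $\alpha^Tz\ge\beta$ as a cut of index $j$.

The feasible region of (3) is a polytope that depends only on $(D,d,j)$. It is nonempty, since we may put weight $1/2$ on $u_0$ and on the entry of $u$ for the row $z_j\ge0$. Its equations say that, for every $z$,

$$\alpha^Tz-\beta=u^T(Dz-d)-u_0z_j=v^T(Dz-d)+v_0(z_j-1). \tag{4}$$

### 2.1 Finite convergence

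We use Farkas' lemma [14, Section 7.3] in the following form: if $f^T\mu\ge0$ for all $\mu\ge0$ with $M\mu=0$, then $f\ge M^T\sigma$ for some vector $\sigma$.

**Lemma 1** (Earliest violated cut). *Let $z$ satisfy the initial system and violate some cut. If the earliest cut that $z$ violates has index $i$, then $z_i$ is fractional.*

*Proof.* That cut was computed from the initial system and earlier cuts, all of which $z$ satisfies. By (4), $z$ would satisfy it as well if $z_i$ were $0$ or $1$. $\square$

**Theorem 1** (Specialized lift-and-project cuts). *For any choice of vertices and of optimal solutions of (3):*

*(a) no cut removes a solution of the initial system with $z_1,\dots,z_n$ binary;*

*(b) the optimal value of (3) is negative in every round;*

*(c) the number of rounds is finite.*

*Proof.* Part (a) is immediate from Lemma 1.

(b) Suppose that the optimal value is nonnegative. By scaling, $u^T(D\bar z-d)-u_0\bar z_j\ge0$ for all $(u,u_0,v,v_0)\ge0$ that satisfy

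$$D^T(u-v)-(u_0+v_0)e_j=0,\qquad d^T(v-u)+v_0=0.$$

Farkas' lemma gives multipliers $w$ and $\lambda$ for these equations such that

$$D(\bar z-w)\ge(1-\lambda)d,\qquad Dw\ge\lambda d,\qquad w_j\ge\bar z_j,\qquad w_j\ge\lambda .$$

The row $z_j\ge0$ of the first system and the row $-z_j\ge-1$ of the second reverse the last two inequalities. So $\lambda=w_j=\bar z_j\in(0,1)$. The points $z^0:=(\bar z-w)/(1-\lambda)$ and $z^1:=w/\lambda$ therefore satisfy $Dz\ge d$, and

$$z^0_j=0,\qquad z^1_j=1,\qquad \bar z=(1-\lambda)z^0+\lambda z^1 .$$

For $j<i\le n$, the coordinate $\bar z_i$ is $0$ or $1$, so the bounds force $z^0_i=z^1_i=\bar z_i$. Thus $z^0$ and $z^1$ satisfy every cut of index less than $j$, and they are binary in coordinates $j,\dots,n$. By Lemma 1, they violate no cut at all. They are then distinct points of the current polyhedron, which contradicts the fact that $\bar z$ is a vertex.

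(c) Otherwise, let $j$ be the least index used infinitely often. After the last cut of smaller index, all rounds with index $j$ optimize over the same polytope. A polytope has finitely many faces, so two of these rounds have the same set of optimal solutions. The solution chosen in the earlier round is then optimal in the later one. But the later vertex satisfies the earlier cut, so the later optimal value is nonnegative. This contradicts (b). $\square$

**Remark 1.** *Other normalizations of (3) are covered by the same proof. It needs only that the feasible region is a polyhedron determined by $(D,d,j)$, that each feasible $(\alpha,\beta)$ is valid for $\{z:Dz\ge d,\ z_j\in\{0,1\}\}$, and that the minimum is attained and is negative whenever that of (3) is. On the other hand, the use of vertices cannot simply be dropped: no valid inequality separates $1/2$ from $\{0,1\}$.*

## 3. Distributionally robust integer L-shaped algorithm for TSDR-MBP

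In this section, we restate Algorithm 2 of [3] as Algorithm 1. For each scenario, it maintains the subproblem

$$\mathcal S_\omega(x):\qquad\min\{g_\omega^Ty:\ \bar W_\omega y\ge\bar r_\omega-\bar T_\omega x\},$$

whose rows are those of (2) together with the *parametric cuts* added so far for scenario $\omega$. In iteration $l$, it computes an optimal dual solution $\pi^l_\omega$ of each $\mathcal S_\omega(x^l)$ and a distribution $p^l\in\mathfrak P$. With the rows present at that time, these define the affine function

$$\varphi^l(x):=\sum_{\omega\in\Omega}p^l_\omega\,(\pi_\omega^l)^T(\bar r_\omega-\bar T_\omega x)$$

and the *optimality cut* $\theta\ge\varphi^l(x)$, which is inequality (20) of [3]. The master problem is

$$\mathcal M_l:\qquad\min\{c^Tx+\theta:\ x\in X,\ \theta\ge\varphi^k(x)\text{ for }k=1,\dots,l\}.$$

**Algorithm 1** DRI L-shaped algorithm with tolerance $\epsilon\ge0$

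1. Choose $x^1\in X$. Set $l\leftarrow1$, $LB\leftarrow-\infty$, and $UB\leftarrow\infty$.
2. **while** $UB-LB>\epsilon$ **do**
3. &emsp;**for** $\omega\in\Omega$ **do**
4. &emsp;&emsp;Find an optimal vertex $y^l_\omega$ of $\mathcal S_\omega(x^l)$.
5. &emsp;&emsp;If $y_\omega^l\notin\mathcal K_\omega(x^l)$, add one parametric cut (Section 3.2), solve $\mathcal S_\omega(x^l)$ again, and overwrite $y^l_\omega$.
6. &emsp;&emsp;Let $\pi^l_\omega$ be an optimal dual solution of $\mathcal S_\omega(x^l)$.
7. &emsp;**end for**
8. &emsp;Call the oracle on the values $g_\omega^Ty_\omega^l$ to get $p^l$. Set $U\leftarrow c^Tx^l+\sum_\omega p^l_\omega g_\omega^Ty^l_\omega$.
9. &emsp;If $y^l_\omega\in\mathcal K_\omega(x^l)$ for all $\omega$ and $U<UB$, then set $UB\leftarrow U$, store $(x^l,\{y_\omega^l\})$ as the incumbent, and leave the loop if $UB-LB\le\epsilon$.
10. &emsp;Solve $\mathcal M_l$ (Section 3.1) to get $(x^{l+1},\theta^{l+1})$. Set $LB\leftarrow c^Tx^{l+1}+\theta^{l+1}$ and $l\leftarrow l+1$.
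11. **end while**
12. **return** the incumbent and $UB$.

### 3.1 Solving the master problem using cutting planes

Any finite exact method can be used in Line 10. The choice in [3] is to perform the rounds of Section 2, with $z=(x,\theta)$ and $n=m$, at optimal vertices of the linear relaxation of $\mathcal M_l$. This relaxation contains no line, its objective is bounded below, and it remains feasible by Theorem 1(a). So an optimal vertex always exists. By Theorem 1(c), the rounds end at an optimal vertex with $x$ binary, which solves $\mathcal M_l$ by Theorem 1(a).

### 3.2 Solving subproblems using parametric cuts

Each scenario $\omega$ has its own sequence of rounds, with $z=(y,x)$, $n=q_1$, and the initial system

$$W_\omega y+T_\omega x\ge r_\omega,\qquad Ax\ge b,\qquad 0\le x\le\mathbf 1 .$$

Line 5 performs one round at $\bar z=(y^l_\omega,x^l)$ and appends the resulting cut to the rows of $\mathcal S_\omega$. This is the specialized procedure in $(x,y_\omega)$-space that [3, Section 3.2] prescribes by reference to [7].

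The round is legitimate. Since $x^l$ is a vertex of the unit cube, the equation $x=x^l$ defines a face of the current polyhedron. That face is the feasible region of $\mathcal S_\omega(x^l)$, and $y^l_\omega$ is one of its vertices. Hence $\bar z$ is a vertex of the current polyhedron. It has a fractional coordinate because $y_\omega^l\notin\mathcal K_\omega(x^l)$. Theorem 1 allows any choice of vertices, so it applies however $x^l$ moves between iterations.

### 3.3 Finite convergence

**Theorem 2** (DRI L-shaped algorithm). *Under Assumptions 1–4 and the conventions of Section 1, Algorithm 1 adds a finite number $N$ of parametric cuts and stops after at most $|X|+N$ iterations, each of which is finite. It returns a point $\hat x\in X$, together with optimal second-stage solutions, such that $F(\hat x)=UB\le F^*+\epsilon$. In particular, for $\epsilon=0$ it solves (1) to optimality.*

*Proof.* Apply Theorem 1 to each of the finitely many scenarios. It shows that $N$ is finite and that $\mathcal S_\omega(x)$ remains a relaxation of (2) for every $x\in X$. So the subproblems are feasible, and by our conventions they have optimal vertices and optimal dual solutions. Each iteration is finite by Assumption 4 and Section 3.1.

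For $x\in X$ and $y\in\mathcal K_\omega(x)$, dual feasibility gives

$$g_\omega^Ty=(\pi^l_\omega)^T\bar W_\omega y\ge(\pi_\omega^l)^T(\bar r_\omega-\bar T_\omega x).$$

Minimizing over $y$ and averaging with $p^l\in\mathfrak P$ yields $\varphi^l\le\mathcal Q$ on $X$. Hence $LB\le F^*$ throughout.

Call iteration $k$ *exact* if $y^k_\omega\in\mathcal K_\omega(x^k)$ for all $\omega$ at Line 9. In that case each $y_\omega^k$ is feasible for (2) and optimal for a relaxation of it, so $g_\omega^Ty^k_\omega=\mathcal Q_\omega(x^k)$. The choice of $p^k$ and strong duality then give

$$U=c^Tx^k+\varphi^k(x^k)=F(x^k).$$

Thus $UB\le F(x^k)$ from then on, and a finite $UB$ always equals the value of $F$ at the incumbent. If $\mathcal M_l$ returns $x^{l+1}=x^k$ for some $l\ge k$, then

$$LB\ge c^Tx^k+\varphi^k(x^k)=F(x^k)\ge UB,$$

and iteration $l+1$ never begins. The exact iterations therefore use distinct points of $X$. Every other iteration adds a parametric cut, so there are at most $|X|+N$ iterations in all.

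At termination, $UB\le LB+\epsilon\le F^*+\epsilon$. So an incumbent exists, and it has the stated properties. $\square$

**Remark 2.** *The last line of the pseudocode in [3] returns the latest first-stage solution. It should be read as returning the incumbent, since the two can differ. For example, take $X=\{0,1\}$, $c=0$, and one scenario with $\mathcal Q_\omega(x)=\min\{y\in\{0,1\}:y\ge x\}$. Starting from $x^1=0$, the algorithm may generate the optimality cut $\theta\ge0$. It then stops with $LB=UB=0$, although the master problem may have returned $x^2=1$, whose cost is $1$.*

**Remark 3.** *The proof uses no convexity or polyhedrality of $\mathfrak P$. The oracle needs to maximize only in exact iterations, where its input consists of the true recourse values. In all other iterations, any member of $\mathfrak P$ will do.*

## 4. Concluding remarks

We proved the finite convergence of the DRI L-shaped algorithm for TSDR-MBPs, in the setting of [3], using only elementary linear programming. Looking at the earliest violated cut shows that the specialized lift-and-project cuts are valid and that each removes the current vertex. Counting optimal faces shows that they are finite in number, in whatever order the first-stage solutions are visited. Every iteration without such a cut evaluates a first-stage solution exactly, and that solution is not visited again. The argument gives no polynomial bound on the number of cuts, and it does not cover arbitrary rules for choosing lift-and-project cuts.
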